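# How Many Channels Does the Barycenter Game Need? Finite Rank, Duality Failure and the Kissing Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almarza's Recurrent Barycenter Encoder replaces the independence constraint of the optimal transport barycenter problem with a maxmin game played with $k$ pairs of test functions, called channels. For a scalar process whose barycentric displacement has rank $r$, the game with $r$ channels recovers the full barycentric value. We study how far this extends to vector-valued processes.

The first part gives lower bounds. For every large $r$ we construct a stationary Markov process in $\mathbb R^{2r}$ whose displacement has rank $r$, but for which any $k$ channels recover at most a fraction $ke^{-r/600}$ of the value. When the dimension of the process is unrestricted, we show that $c(\delta)\tau_r$ channels can fail to recover a prescribed fraction $\delta$, where $\tau_r$ is the kissing number of $\mathbb R^r$.

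The second part gives a converse. Under a bound on the normalized fourth moment of the displacement, and for small $\delta$, a number of channels of order $re^{9\sqrt\delta\,r}\tau_r$ recovers a fraction $\delta$ in every dimension. Thus, as $\delta\to0$, the worst-case number of channels for this class has the same exponential growth in $r$ as the kissing number.

# 1. INTRODUCTION

## 1.1 Background

The optimal transport barycenter problem (OTBP) asks for the random variable closest to an outcome among those independent of a covariate [1, 11, 14]. Numerical methods usually enforce independence through correlations between finitely many test functions. It is therefore important to know how many test functions are needed.

Almarza [3] formulates the OTBP for a stationary process in $\mathbb R^d$, with its own past as the covariate, and answers this question for $d=1$ in terms of a rank. Suppose that the displacement from the barycenter to the observation is a sum of $r$ products of a function of the past and a function of the innovation. Under a monotonicity assumption, $r$ pairs of test functions then close the duality gap. Conversely, if $r$ pairs attain the barycentric value, the displacement has this form [3, Theorem 22]. This criterion explains why the solver of [3] needs one channel for AR, GARCH and Kalman models, and two for AR–GARCH.

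We will see that in higher dimension the number of channels can be exponential in the rank, even if we only ask for a small fraction of the value. The rank describes the transport maps on the support of the barycenter, whereas the minimizing player may choose any point of $\mathbb R^d$. On the line, the maps extend across the gaps of the support with no increase in rank. In higher dimension the corresponding extension of the potentials can be very expensive.

## 1.2 The $k$-channel formulation

Throughout, a *process* is a stationary, square-integrable sequence $(x_t)_{t\in\mathbb Z}$ in some $\mathbb R^d$ satisfying Assumption A of [3]. That is, its conditional laws given the past are atomless if $d=1$ and absolutely continuous if $d\ge2$. We write $X=x_t$, $H=x_{<t}$, and $P_H$ for the law of $X$ given $H$. The barycentric value is

$$V=\min_{Y\perp\!\!\!\perp H}\mathbb E|X-Y|^2=\min_\nu\mathbb E\,W_2^2(P_H,\nu),$$

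and we assume $V>0$. By [3, Theorem 2], the minimizer $Y^*$ is unique. If $\mu$ is its law, then

$$X=Y^*+D(H,Y^*),$$

where $y\mapsto y+D(H,y)$ is the optimal map from $\mu$ to $P_H$.

We regard the displacement $U=D(H,\cdot)$ as a random element of $L^2(\mu;\mathbb R^d)$, so that $V=\mathbb E\|U\|^2$. The **rank** of the process is the least dimension of a linear subspace containing $U$ almost surely. Its **kurtosis** is $\mathbb E\|U\|^4/V^2$.

The value of the game with $k$ channels is

$$V_k=\sup_{\psi,\varphi}\ \inf_Y\ \mathbb E\Big[|X-Y|^2+\sum_{i=1}^k\psi_i(H)\varphi_i(Y)\Big].\tag{1.1}$$

The pairs $(\psi_i,\varphi_i)$ are admissible in the sense of [3]: $\psi_i(H)$ is integrable and centered, $\varphi_i$ is differentiable, and $\psi_i(H)\varphi_i(Y)$ is integrable whenever $Y\in L^2$ is independent of $H$. The infimum is over $Y\in L^2$ for which the expectation is defined. Taking $Y=Y^*$ shows that $V_k\le V$.

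There is no need to include a recurrent state in (1.1), since by [3, Theorem 11] one recurrence encodes the whole past. In particular, our upper bounds on $V_k$ hold for every architecture and every hidden dimension.

**Theorem 1.** For every sufficiently large $r$ there is a bounded Markov process in $\mathbb R^{2r}$, with a bounded transition density, rank $r$ and kurtosis $1$, such that

$$V_k\le k\,e^{-r/600}\,V\qquad\text{for every }k\ge1.$$

The constant $600$ is not optimized. If the dimension is left free, we can identify the correct exponent. Let $\tau_r$ be the **kissing number**, the largest number of unit vectors in $\mathbb R^r$ with pairwise distances at least $1$.

**Theorem 2.** For every $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. Whenever $1\le k\le c(\delta)\tau_r$, there is a bounded Markov process in some $\mathbb R^d$, with a bounded transition density, rank at most $r$ and kurtosis at most $2$, such that $V_k<\delta V$.

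**Theorem 3.** There is an absolute constant $C$ with the following property. Consider a process in any dimension, with rank at most $r$ and kurtosis at most $\kappa$, and let $0<\epsilon\le1/6$. If

$$k\ \ge\ \frac{Cr}{\epsilon}\log\Big(\frac\kappa\epsilon\Big)\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^r\tau_r,$$

then $V_k\ge\epsilon^2V/16$.

Let $k^*(r,\delta)$ be the least $k\ge1$ such that $V_k\ge\delta V$ for every process, in every dimension, with rank at most $r$ and kurtosis at most $2$. Theorem 2 and Theorem 3 with $\epsilon=4\sqrt\delta$ give the following.

**Corollary 4.** For $0<\delta\le1/576$ and every $r\ge1$,

$$c(\delta)\,\tau_r\ \le\ k^*(r,\delta)\ \le\ C(\delta)\,r\,e^{9\sqrt\delta\,r}\,\tau_r.$$

In particular,

$$\lim_{\delta\to0}\ \limsup_{r\to\infty}\ \frac1r\,\big|\log k^*(r,\delta)-\log\tau_r\big|=0.$$

The classical bounds of Chabauty, Shannon and Wyner and of Kabatiansky and Levenshtein place $\tau_r$ between $2^{0.2075r}$ and $2^{(0.401+o(1))r}$ (see [5]). Our proofs use neither bound.

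## 1.3 Outline of the paper

Chapter 2 begins with the scalar case, where the rank alone is enough. We then give a procedure for turning finite point configurations into stationary processes, and apply it twice to prove Theorems 1 and 2. Chapter 3 proves Theorem 3. Chapter 4 discusses limitations and earlier work. Three auxiliary proofs are deferred to the Appendix.

# 2. DUALITY FAILURE FOR PROCESSES OF FINITE RANK

## 2.1 The scalar case

The criterion of [3] assumes that its finite-rank maps are monotone on all of $\mathbb R$. This can always be arranged.

**Lemma 5.** If a scalar process has rank at most $k$, then $V_k=V$.

*Proof.* See Appendix A. ∎

The analogous assumption in $\mathbb R^d$ is that $|y|^2+\sum_i\psi_i(H)\varphi_i(y)$ is convex on all of $\mathbb R^d$, with gradient $2X$ at $Y^*$. It again implies $V_k=V$, because $Y^*$ then minimizes the integrand of (1.1) pointwise. Our examples therefore do not contradict [3]. They show that this assumption no longer follows from the rank.

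## 2.2 From finite models to stationary processes

**Definition 6.** Let $Z$ be uniform on a finite set $\mathcal C$. Let $Y_0$ be independent of $Z$, with finite support $S\subset\mathbb R^d$, and let $A:\mathcal C\times S\to\mathbb R^d$. Write

$$X_0=Y_0+A(Z,Y_0),\qquad K_z=\{y+A(z,y):y\in S\},\qquad K=\bigcup_zK_z.$$

We call these data a *finite model with defect $\eta$* if the following hold.

- **M1.** $|A(z,y)|\le1$ and $\mathbb E A(Z,y)=0$ for all $z\in\mathcal C$ and $y\in S$.
- **M2.** $\operatorname{dist}(S,K)\ge1-\eta$.
- **M3.** If $y,y'\in S$ and $|y-y'|<1/2$, then for every $z$ the vectors $A(z,y)$ and $A(z,y')$ are equal and orthogonal to $y-y'$.
- **M4.** $\mathbb E\operatorname{dist}(y,K_Z)^2\ge1-\eta$ for every $y\in\mathbb R^d$.

The rank of the model is the dimension of the span of the functions $A(z,\cdot)$.

Conditions M1 and M4 say that $Y_0$ nearly solves the OTBP for $(X_0,Z)$. To control the rank we need an exact solution, which we obtain by shortening the displacement slightly.

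Fix $0<\theta\le1/10$ and put $\alpha=1-\theta$. Let $(Y_{0,t})$ be iid copies of $Y_0$. Independently, let $(\xi_t)$ be iid and uniform on the ball of radius $\sigma$ about the origin. Choose a function $\zeta$ for which $\zeta(\xi_t)$ is uniform on $\mathcal C$, and define

$$Z_t=\zeta(\xi_{t-1}),\qquad x_t=Y_{0,t}+\xi_t+\alpha A(Z_t,Y_{0,t}).\tag{2.1}$$

**Lemma 7.** Suppose that $\eta\le10^{-5}\theta^3$. For all sufficiently small $\sigma\in(0,\theta)$, the process (2.1) is Markov with a bounded transition density, and its barycentric solution is $Y^*=Y_{0,t}+\xi_t$. It has the same rank as the model, kurtosis at most $2$, and value $V\ge3/4$.

*Proof.* Take $2\sigma$ smaller than the distance between any two distinct points of $S$, and between any two distinct points of the form $y+\alpha A(z,y)$. Then $x_{t-1}$ determines $\xi_{t-1}$, and hence $Z_t$. Since $(Y_{0,t},\xi_t)$ is independent of the past, the process is Markov, and its transition law is a finite mixture of uniform laws on balls. We now drop the time index.

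We prove optimality by constructing a dual potential. Put $\rho=\theta/200$ and define

$$p_z(y)=\begin{cases}2\alpha\langle A(z,y_1),y-y_1\rangle&\text{if }|y-y_1|<\rho\text{ for some }y_1\in S,\\[2pt] \alpha\big(\mathbb E\operatorname{dist}(y,K_Z)^2-\operatorname{dist}(y,K_z)^2\big)&\text{otherwise.}\end{cases}$$

By M3, the first expression does not depend on the choice of $y_1$. Each $p_z$ is Borel with at most quadratic growth, and $\mathbb E p_Z(y)=0$ for every $y$.

Fix $z\in\mathcal C$ and $y_0\in S$, write $a=A(z,y_0)$, and set

$$R(y)=|y_0+\alpha a-y|^2-\alpha^2|a|^2+p_z(y).$$

Expanding the squares and using $|a|\le1$ gives

$$\begin{aligned}R(y)&=\theta|y-y_0|^2+\alpha\big(|y_0+a-y|^2-|a|^2\big)+p_z(y)\\ &\ge\theta|y-y_0|^2+\alpha\big(\operatorname{dist}(y,K_z)^2-1\big)+p_z(y).\end{aligned}$$

There are three cases.

1. The point $y$ is within $\rho$ of some $y_1\in S$ with $|y_1-y_0|<1/2$. By M3, $p_z(y)=2\alpha\langle a,y-y_0\rangle$, so $R(y)=|y-y_0|^2$.
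2. The point $y$ is within $\rho$ of some $y_1\in S$ with $|y_1-y_0|\ge1/2$. By M2 and $\eta\le\rho$, we have $\operatorname{dist}(y,K_z)\ge1-2\rho$. Hence $R(y)\ge\theta|y-y_0|^2-6\rho$. Here $|y-y_0|\ge1/4$ and $6\rho\le\theta/32$.
3. We have $\operatorname{dist}(y,S)\ge\rho$. By M4, $R(y)\ge\theta|y-y_0|^2-\eta$. Here $|y-y_0|\ge\rho$ and $\eta\le\theta\rho^2/2$.

In all three cases,

$$R(y)\ge\tfrac\theta2|y-y_0|^2.\tag{2.2}$$

Now require also that $\sigma<\theta\rho/4$. Let $|\xi|\le\sigma$, $y^*=y_0+\xi$ and $x=y^*+\alpha a$. Since $p_z(y^*)=2\alpha\langle a,\xi\rangle$,

$$\big(|x-y|^2+p_z(y)\big)-\big(|x-y^*|^2+p_z(y^*)\big)=R(y)-2\langle\xi,y-y_0\rangle+|\xi|^2.$$

In case 1 the right side equals $|y-y^*|^2$. In cases 2 and 3 it is positive, by (2.2) and $|y-y_0|\ge\rho$. Thus $Y_0+\xi$ is the unique pointwise minimizer of $|X-y|^2+p_Z(y)$.

Every $Y\in L^2$ independent of the past satisfies $\mathbb E p_Z(Y)=0$, and $Y_0+\xi$ is such a variable. Taking expectations proves that $Y^*=Y_0+\xi$.

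Consequently $D(H,y)=\alpha A(Z,\pi(y))$, where $\pi(y)$ is the point of $S$ nearest to $y$. This identifies the rank. The remaining claims follow from $1-\eta\le|A|\le1$. ∎

Near $S$, the potential $p_z$ has the rank of the model. Away from $S$ it involves the nonlinear expression $\operatorname{dist}(y,K_z)^2$. To show that no potential of low rank can replace it, we use the following quantity.

Put $L=(\operatorname{diam}K+1)^2$. Let $\mathcal G_k$ be the set of matrices $G:K\times\mathcal C\to[0,\infty)$ of rank at most $k+1$ whose rows $G(x,\cdot)$ all have the same mean, denoted by $\bar G$. Define

$$\ell_k=\sup_{G\in\mathcal G_k}\Big(\mathbb E\min\{G(X_0,Z),L\}-\bar G\Big).$$

**Lemma 8.** The process of Lemma 7 satisfies $V_k\le4\theta^2+\ell_k$ for every $k$.

*Proof.* Fix the channels. We will choose a response $Y\in K$ that is a function of $(Z,Y_0)$. Since $Y_0$ is independent of $H$, we may replace $\psi_i(H)$ by $\bar\psi_i(Z)=\mathbb E[\psi_i(H)\mid Z]$ when computing the payoff. Set

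$$s(y,z)=\sum_{i=1}^k\bar\psi_i(z)\varphi_i(y),\qquad u(z)=\min_{y\in K}s(y,z),\qquad G(y,z)=s(y,z)-u(z).$$

Then $G\in\mathcal G_k$ and $\bar G=-\mathbb E u(Z)$.

If $G(X_0,Z)\le L$, take $Y=X_0$, whose transport cost is at most $(\theta+\sigma)^2\le4\theta^2$. Otherwise take a minimizer of $s(\cdot,Z)$ on $K$, whose transport cost is at most $L$. In both cases,

$$|X-Y|^2+s(Y,Z)\le4\theta^2+u(Z)+\min\{G(X_0,Z),L\}.$$

Taking expectations completes the proof. ∎

## 2.3 A first example: faces of the cube

In this example $X_0$ is a vertex of a cube, $Y_0$ is the center of a face containing it, and $Z$ locates the vertex within that face. Each vertex belongs to exponentially many of the chosen faces, so it says little about any single function of $Z$.

*Proof of Theorem 1.* The proof has three parts.

*Part 1. The model.* Put $M=\lceil e^{r/128}\rceil$. By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains a fraction at most $e^{-r/8}$ of $\{0,1\}^r$. For large $r$ we can therefore choose words $s^1,\dots,s^M\in\{0,1\}^r$ with pairwise Hamming distances at least $r/4$. We also use sign vectors $\omega^1,\dots,\omega^M\in\{\pm1\}^r$, to be chosen in Part 3.

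Index the coordinates of $\mathbb R^{2r}$ by $(i,j)\in\{1,\dots,r\}\times\{0,1\}$, and let $I_m=\{(i,s_i^m):1\le i\le r\}$. Let $S_m$ consist of the vectors that vanish on $I_m$ and whose other coordinates are $\pm r^{-1/2}$. Then

$$\operatorname{dist}(S_m,S_l)^2\ge1/2\qquad(m\ne l).\tag{2.3}$$

Take $Y_0$ uniform on $S=\bigcup_mS_m$, take $\mathcal C=\{\pm1\}^r$, and define

$$A(z,y)=A_mz:=r^{-1/2}\sum_{i=1}^r\omega_i^mz_i\,e_{i,s_i^m}\qquad(y\in S_m).$$

The model has rank $r$, and $|A|=1$. The variable $X_0$ is uniform on $K=\{\pm r^{-1/2}\}^{2r}$ and independent of the index $m$ of $Y_0$. Conditions M1 and M2 hold with no defect. Condition M3 follows from (2.3), since $A_mz$ is orthogonal to $S_m$. Finally, $L=(2\sqrt2+1)^2<15$.

*Part 2. Condition M4.* Fix $y\in\mathbb R^{2r}$ and put $d_m=\operatorname{dist}(y,S_m)$. By orthogonality,

$$\operatorname{dist}(y,K_z)^2=1-\max_m\big(2\langle A_mz,y\rangle-d_m^2\big).$$

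The squares of the coordinates of $y$ in $I_m$ sum to at most $d_m^2$. Hence $\mathbb E\exp(2t\langle A_mZ,y\rangle)\le\exp(2t^2d_m^2/r)$. Taking $t=r/4$ and applying Jensen's inequality, we obtain

$$\mathbb E\max_m\big(2\langle A_mZ,y\rangle-d_m^2\big)\le\frac4r\log\sum_{m=1}^Me^{-rd_m^2/8}.$$

By (2.3), all but at most one index satisfy $d_m^2\ge1/8$. The right side is therefore at most $(4/r)Me^{-r/64}$. For large $r$, M4 holds with $\eta=e^{-r/128}$.

*Part 3. The bound on $\ell_k$.* For a nonempty set $T\subseteq\{1,\dots,r\}$ write $\chi_T(z)=\prod_{i\in T}z_i$. Then

$$\mathbb E[\chi_T(Z)\mid X_0=x]=\frac1M\sum_{m=1}^M\chi_T(\omega^m)\prod_{i\in T}\sqrt r\,x_{i,s_i^m}.\tag{2.4}$$

These functions are orthogonal on $K$ for distinct $T$.

Choose the $\omega^m$ independently and uniformly. For fixed $T$, the function (2.4) is an average of $M$ unit vectors of $L^2(K)$ with independent random signs, so its expected norm is at most $M^{-1/2}$. Changing one sign changes the norm by at most $2/M$. By the bounded differences inequality, the norm exceeds

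$$\lambda:=\frac{1+\sqrt{2r}}{\sqrt M}$$

with probability at most $e^{-r}$. There are fewer than $2^r$ sets $T$, so we can fix the $\omega^m$ so that all these norms are at most $\lambda$. Expanding in the characters $\chi_T$ then gives

$$|\operatorname{Cov}(f(X_0),g(Z))|\le\lambda\|f\|_\infty\|g\|_\infty\qquad\text{for all }f,g.\tag{2.5}$$

Let $G\in\mathcal G_k$. We may assume $0<\bar G<L$, since otherwise its contribution to $\ell_k$ is nonpositive. Among the bases of its row space that consist of rows, choose one of maximal volume, say $G_1,\dots,G_n$ with $n\le k+1$. Cramer's rule gives

$$G(x,z)=\sum_{j=1}^nf_j(x)G_j(z),\qquad|f_j|\le1.$$

For $t>0$ let $B=\{z:\sum_jG_j(z)\le t\}$. By Markov's inequality, $\mathbb P(Z\notin B)\le(k+1)L/t$. Apply (2.5) to each pair $f_j$, $G_j\mathbf 1_B$. With $Z'$ an independent copy of $Z$, this gives

$$\mathbb E[G(X_0,Z)\mathbf 1_B(Z)]\le\mathbb E[G(X_0,Z')\mathbf 1_B(Z')]+(k+1)\lambda t\le\bar G+(k+1)\lambda t.$$

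Thus $\ell_k\le(k+1)(L^2/t+\lambda t)$. The choice $t=L/\sqrt\lambda$ yields $\ell_k\le30(k+1)\sqrt\lambda$.

Finally, apply Lemmas 7 and 8 with $\theta=(10^5\eta)^{1/3}$. We have $\theta^2=O(e^{-r/192})$ and $\sqrt\lambda=O(r^{1/4}e^{-r/512})$. For large $r$ it follows that

$$V_k\le4\theta^2+\ell_k\le\tfrac12ke^{-r/600}\qquad\text{for all }k\ge1.\tag{2.6}$$

Since $V\ge3/4$, this is the desired bound. The kurtosis is $1$ because $|A|=1$. ∎

The transition densities of this process vanish on large sets. The next observation removes that feature, at the price of making the rank approximate.

**Observation 9.** For every sufficiently large $r$ and every $\gamma>0$, there is a Markov process in $\mathbb R^{2r+1}$ whose conditional laws are finite mixtures of nondegenerate Gaussians and which satisfies the bound of Theorem 1. Its displacement is within $L^2$ distance $\gamma$ of a function of rank at most $r$.

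*Proof.* Append a zero coordinate to the model, which preserves M1–M4. In (2.1), take $\xi_t\sim N(0,\sigma^2I_{2r+1})$, and let $\zeta$ depend only on the last coordinate, which is observed. The response used in Lemma 8 is independent of $\xi_t$, so

$$V_k\le4\theta^2+\ell_k+(2r+1)\sigma^2.$$

Write $X'=Y_0+\alpha A(Z,Y_0)$. By (2.2), every $Y\in L^2$ independent of the past satisfies

$$\mathbb E|X'-Y|^2\ge\alpha^2+\tfrac\theta2\,\mathbb E|Y-Y_0|^2.$$

Comparison with the competitor $Y_0$ gives $\|X'-Y^*\|_2\le\alpha+2\sigma\sqrt{2r+1}$. Hence, as $\sigma\to0$, we have $\|Y^*-Y_0\|_2\to0$ and $V\to\alpha^2$. It follows that $\mathbb P(\pi(Y^*)=Y_0)\to1$, and so

$$\|X-Y^*-\alpha A(Z,\pi(Y^*))\|_2\to0.$$

By the second inequality in (2.6), both claims hold for small $\sigma$. ∎

## 2.4 The general case: kissing configurations

We now let $Z$ range over a kissing configuration and hide it among $M-1$ independent points of the same configuration. We first extract a large part of the configuration that is not concentrated in any smaller ball.

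**Lemma 10.** For every $\beta\in(0,10^{-3})$ there is $c_0(\beta)>0$ with the following property. If $c_0(\beta)\tau_r\ge1$, there is a set $\mathcal C$ of $N\ge c_0(\beta)\tau_r$ unit vectors in $\mathbb R^r$ such that:

(a) distinct points of $\mathcal C$ are more than $1-\beta$ apart;

(b) every closed ball of radius $1-\beta$ contains at most $\beta^3N$ points of $\mathcal C$.

*Proof.* See Appendix A. ∎

Let $Z$ be uniform on $\mathcal C$ and let $b=\mathbb EZ$. By (b),

$$1-|b|^2=\mathbb E|Z-b|^2\ge(1-\beta)^2(1-\beta^3),$$

so $|b|^2\le3\beta$. Put $M=\lfloor\beta N\rfloor$. Property (b) forces $N\ge\beta^{-3}$, so $M\ge\beta N/2$. Define

$$\Sigma_z=\{c\in\mathcal C^M:c_m=z\text{ for some }m\}.$$

The diameter of $\mathcal C^M$ grows with $M$, which would make Lemma 8 ineffective. We therefore use an embedding that has bounded diameter and is affine in each block. Set

$$v(z)=(\sqrt{1-\beta},\sqrt\beta\,z),\qquad\Phi(c)=\beta^{-1/2}\,v(c_1)\otimes\cdots\otimes v(c_M).$$

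For blocks in the unit ball,

$$\langle\Phi(c),\Phi(c')\rangle=\frac1\beta\prod_{l=1}^M\big(1-\beta+\beta\langle c_l,c_l'\rangle\big),\tag{2.7}$$

and every factor in the product lies in $[0,1]$.

**Lemma 11.** The map $\Phi$ is injective on $\mathcal C^M$, and every point $y$ of the tensor space satisfies

$$\mathbb E\operatorname{dist}(y,\Phi(\Sigma_Z))^2\ge1-8\beta.$$

*Proof.* We first show that every $w\in(\mathbb R^r)^M$ satisfies

$$\mathbb P\big(\operatorname{dist}(w,\Sigma_Z)<1-2\beta\big)\le2\beta.\tag{2.8}$$

Call an index $m$ exceptional if $\operatorname{dist}(w_m,\mathcal C)>\beta$. If there are more than $\beta^{-2}$ exceptional indices, then $\operatorname{dist}(w,\mathcal C^M)>1$ and we are done.

Otherwise, note that the event in (2.8) requires $|Z-w_m|<1-2\beta$ for some $m$. For an exceptional index this has probability at most $\beta^3$, by (b). For any other index, (a) forces $Z$ to be the point of $\mathcal C$ nearest to $w_m$. The total probability is at most $\beta+M/N\le2\beta$.

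Next, for $c,c'\in\mathcal C^M$ the factors in (2.7) equal $1-\beta|c_l-c_l'|^2/2$. Therefore

$$|\Phi(c)-\Phi(c')|^2\ge\frac2\beta\Big(1-e^{-\beta|c-c'|^2/2}\Big)\ge\frac{|c-c'|^2}{1+\beta|c-c'|^2/2}.$$

This proves injectivity. It also shows that

$$(1-2\beta)|c-c'|^2\le|\Phi(c)-\Phi(c')|^2\qquad\text{whenever }|\Phi(c)-\Phi(c')|\le2.$$

Fix $y$, and consider the points of $\Phi(\mathcal C^M)$ within distance $1$ of it. If there are none, the claim is clear. Otherwise $\Phi^{-1}$ is $(1-2\beta)^{-1/2}$-Lipschitz on this set. By Kirszbraun's theorem [10], a Lipschitz map from a subset of one Euclidean space to another extends with the same constant. Let $w$ be the value at $y$ of such an extension.

If $\operatorname{dist}(y,\Phi(\Sigma_z))<(1-2\beta)^{3/2}$, then $\operatorname{dist}(w,\Sigma_z)<1-2\beta$. By (2.8), the expectation in the statement is at least $(1-2\beta)^4\ge1-8\beta$. ∎

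*Proof of Theorem 2.* Let $c$ be uniform on $\mathcal C^M$, and let $m$ be an independent uniform index. Write $c^{m\to z}$ for $c$ with its $m$-th block replaced by $z$. Define

$$Z=c_m,\qquad X_0=\Phi(c),\qquad Y_0=\Phi(c^{m\to b}).$$

Then $Z$ is independent of $Y_0$.

We first check the separation properties. A value $y$ of $Y_0$ satisfies $\beta|y|^2\ge1-\beta$, and a value $x$ of $X_0$ satisfies $\beta|x|^2=1$. A factor of (2.7) that pairs $b$ with a unit vector is at most $1-\beta+\beta|b|$. A factor that pairs distinct points of $\mathcal C$ is at most $1-\beta(1-\beta)^2/2$. We obtain:

- $|y-x|^2\ge1-2|b|$;
- $|y-y'|^2\ge2-4|b|-2\beta$ if $y,y'$ arise from different indices $m$;
- $|y-y'|^2\ge\beta|y|^2(1-\beta)^2\ge(1-\beta)^3$ if they arise from the same index but differ in another block.

In particular, $Y_0$ determines $m$ and $(c_l)_{l\ne m}$. We may thus define

$$A(z,Y_0)=\Phi(c^{m\to z})-\Phi(c^{m\to b}).$$

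This is linear in $z-b$ and has norm $|z-b|\le1+|b|$. It is therefore centered and of rank at most $r$. Moreover $K_z=\Phi(\Sigma_z)$.

Now divide all vectors by $1+|b|$. Then M1 holds. Condition M3 holds because distinct points of $S$ are more than $1/2$ apart. By Lemma 11 and $|b|\le\sqrt{3\beta}$, conditions M2 and M4 hold with $\eta=6\sqrt\beta$. Also $L\le(2\beta^{-1/2}+1)^2\le9/\beta$.

It remains to bound $\ell_k$. We use two standard facts. The positivity sets of an $n$-dimensional space of real functions form a class of VC dimension at most $n$ [6]. For such a class, the expected uniform deviation between the probabilities and their frequencies in $M$ iid samples is at most $C\sqrt{n/M}$ [13, Section 8.3].

Fix $G\in\mathcal G_k$ and let $\mathcal F$ be its row space. The sets $\{g>t\}$, with $g\in\mathcal F$ and $t\in\mathbb R$, have VC dimension at most $k+2$. Given $X_0$, the law of $Z$ is the empirical law of the iid sample $c_1,\dots,c_M$. For $g\ge0$ we have $\min\{g,L\}=\int_0^L\mathbf 1_{\{g>t\}}\,dt$ and $\min\{g,L\}\le g$. Hence

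$$\mathbb E\min\{G(X_0,Z),L\}-\bar G\le L\,\mathbb E\sup_{g\in\mathcal F,\,t\in\mathbb R}\Big|\frac1M\sum_{l=1}^M\mathbf 1_{\{g(c_l)>t\}}-\mathbb P(g(Z)>t)\Big|.$$

It follows that

$$\ell_k\le\frac{9C}\beta\sqrt{\frac{k+2}M}\le\frac{9C}\beta\sqrt{\frac{6k}{\beta\,c_0(\beta)\,\tau_r}}.$$

Given $\delta$, take $\theta=\sqrt\delta/10$ and choose $\beta$ with $6\sqrt\beta\le10^{-5}\theta^3$. Then choose $c(\delta)\le c_0(\beta)$ so small that the last bound is at most $\delta/2$ when $k\le c(\delta)\tau_r$. If $1\le k\le c(\delta)\tau_r$, the hypothesis of Lemma 10 holds. Lemmas 7 and 8 then give

$$V_k\le\frac\delta{25}+\frac\delta2<\frac{3\delta}4\le\delta V.\qquad∎$$

# 3. A NUMBER OF CHANNELS THAT ALWAYS SUFFICES

We now take the side of the maximizing player. Its channels will be the centered indicators of a partition of the past.

## 3.1 Channels from a finite partition

**Lemma 12.** Let $J$ be a function of $H$ taking at most $k+1$ values, with probabilities $\lambda_j>0$. Let $Q_j$ be the law of $X$ given $J=j$. Then

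$$V_k\ge v:=\min_\nu\sum_j\lambda_jW_2^2(Q_j,\nu).$$

*Proof.* The duality theorem of Agueh and Carlier [1, Proposition 2.2] states that

$$v=\sup\sum_j\lambda_j\int\inf_y\big(|x-y|^2+f_j(y)\big)\,dQ_j(x),$$

where the $f_j$ range over continuous functions of at most quadratic growth with $\sum_j\lambda_jf_j=0$. Number the values of $J$ from $0$. For such a family,

$$f_J(y)=\sum_{j\ge1}\big(\mathbf 1_{\{J=j\}}-\lambda_j\big)\big(f_j(y)-f_0(y)\big).$$

This uses at most $k$ channels, with bounded centered coefficients. Approximating each $f_j-f_0$ uniformly by a smooth function makes the channels admissible and changes the payoff by an arbitrarily small amount. ∎

The kissing number enters through the following estimate.

**Lemma 13.** Let $1<\Lambda\le\sqrt2$. A closed ball of radius $\Lambda$ in $\mathbb R^r$ contains at most $2r\Lambda^{r-1}(\tau_r+1)$ points with pairwise distances at least $1$.

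*Proof.* See Appendix A. ∎

## 3.2 Construction of the partition

If $v$ is small, the laws $Q_j$ are on average close to the stationary marginal of the process. We rule this out by choosing, as the representative of each cell, the displacement whose associated law is farthest from that marginal.

*Proof of Theorem 3.* Rescale so that $V=1$. The bound on $k$ is increasing in $r$, so we may assume the rank is exactly $r$. Identify the subspace containing $U$ isometrically with $\mathbb R^r$. Let $\bar P$ be the law of $X$, and for $u\in\mathbb R^r$ define

$$P^u=(\mathrm{id}+u)_\#\mu,\qquad g(u)=W_2(P^u,\bar P).$$

Then $P_H=P^U$ and $W_2(P^u,P^{u'})\le|u-u'|$, so $g$ is continuous. The definition of $V$ and the bound $W_2(\mu,\bar P)\le1$ give

$$\|g(U)\|_2\ge1,\qquad g(u)\le|u|+1.\tag{3.1}$$

Let $\rho_i=(\epsilon/8)(1+\epsilon)^i$, and let $n$ be the least integer with $\rho_n\ge8\sqrt\kappa/\epsilon$. Then $n=O(\epsilon^{-1}\log(\kappa/\epsilon))$. We partition $\mathbb R^r$ as follows.

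- The ball $\{|u|\le\rho_0\}$ is one cell. Its representative is a maximizer of $g$ on the ball.
- For $0\le i<n$, cover the closed shell $\{\rho_i\le|u|\le\rho_{i+1}\}$ greedily. At each step, choose a maximizer $w$ of $g$ on the compact part not yet covered, and cover the open ball of radius $(1-\epsilon)\rho_i$ about $w$. The newly covered points of the shell with $|u|>\rho_i$ form a cell with representative $w$.
- The exterior $E=\{|u|>\rho_n\}$ is one cell.

The representatives in the $i$-th shell are at least $(1-\epsilon)\rho_i$ apart. Lemma 13, with $\Lambda=(1+\epsilon)/(1-\epsilon)\le7/5$, bounds the total number of cells by

$$2+2nr\Lambda^{r-1}(\tau_r+1).$$

This is at most $k+1$ if $C$ is large enough. For $u\notin E$, the representative $w(u)$ of its cell satisfies

$$g(u)\le g(w(u)),\qquad|u-w(u)|\le(1-\epsilon)|u|+\epsilon/4.\tag{3.2}$$

Let $J$ be the cell containing $U$, ignoring cells of probability zero. Take $Q_j$ and $v$ as in Lemma 12, and let $\nu$ attain $v$. For every cell other than $E$, with representative $w_j$, convexity of $W_2^2$ under mixtures gives

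$$W_2^2(P^{w_j},Q_j)\le\mathbb E\big[|U-w_j|^2\mid J=j\big].$$

The same convexity gives $W_2^2(\nu,\bar P)\le v$. By the triangle inequality,

$$g(w_j)\le\mathbb E\big[|U-w_j|^2\mid J=j\big]^{1/2}+W_2(Q_j,\nu)+\sqrt v.$$

Taking the $L^2$ norm over these cells and using (3.2), we obtain

$$\|g(U)\mathbf 1_{\{U\notin E\}}\|_2\le1-\epsilon+\frac\epsilon4+2\sqrt v.$$

On $E$ we have $g(u)\le2|u|$, so the bound on the kurtosis gives

$$\|g(U)\mathbf 1_{\{U\in E\}}\|_2\le\frac{2\sqrt\kappa}{\rho_n}\le\frac\epsilon4.$$

Together with (3.1), these estimates imply $1\le1-\epsilon/2+2\sqrt v$. Hence $V_k\ge v\ge\epsilon^2/16$. ∎

# 4. CONCLUSION, OPEN QUESTIONS AND RELATION TO EARLIER WORK

On the line, rank $r$ means that $r$ channels suffice. In dimension $2r$, exponentially many may be needed to recover any fixed fraction of the value. With unrestricted dimension and kurtosis at most $2$, the worst-case exponent for a small fraction is that of the kissing number. The threshold comes from whether two displacements can be closer to each other than they are to zero, which for vectors of equal length means an angle below $60^\circ$.

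Several questions remain. Theorem 2 uses dimension $(r+1)^M$, and we do not know whether the kissing exponent can be reached in dimension polynomial in $r$. We also do not know whether Theorem 3 needs its moment assumption. Our examples of exact rank $r$ have barycenters with disconnected support, and for positive densities Observation 9 gives only approximate rank. Finally, the results concern the population game and have large constants. They do not describe the performance of the solver on the scalar datasets of [3].

The closest earlier result is the scalar criterion of Almarza [3], from which we take the game and the notion of rank. The example of duality failure given there has rank two and is played with one channel. In our examples the number of channels is exponentially larger than the rank.

Finite spaces of test functions for the OTBP are developed by Lipnick et al. [11], and Zhou and Tabak [16] optimize the features during the computation. Alfonsi et al. [2] and Neufeld and Xiang [12] bound the error of transport problems relaxed to prescribed finite families of test functions. Our lower bounds allow both factors of every channel to be chosen optimally for the process. We know of no earlier lower bound of this kind for processes of prescribed rank, or of a previous connection between this game and the kissing number.

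The description of barycenters through globally defined potentials is due to Agueh and Carlier [1]. It is known that the first-order condition on the support of a candidate does not ensure that it is a barycenter [4], and Zemel and Panaretos [15] give assumptions under which it does. In our examples the candidate is the true barycenter, and the difficulty lies in the rank of the potentials needed to certify its value.

Several ingredients are borrowed. The overlapping coordinate sets of Section 2.3 are in the spirit of Nisan–Wigderson designs [8], and the basis of maximal volume is Auerbach's construction. The map $\Phi$ is a multilinear version of the familiar Gaussian-kernel truncation of a Euclidean metric. Lemma 13 uses the standard averaging argument for spherical codes, as in [9]. The greedy selection of Section 3.2 resembles the proof of Besicovitch's covering theorem, whose constant is also governed by a packing problem [7].

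# APPENDIX A. DEFERRED PROOFS

## A.1 Proof of Lemma 5

Let $Q_H$ be the conditional quantile function and let $\bar Q=\mathbb EQ_H$. By [3, Theorem 14], $X=Q_H(W)$ and $Y^*=\bar Q(W)$ for a uniform variable $W$ independent of $H$. If the rank is $r\le k$, we can write

$$Q_H-\bar Q=\sum_{i=1}^r\psi_i(H)\,b_i\qquad\text{in }L^2(0,1),\tag{A.1}$$

where the $\psi_i(H)$ are centered, square-integrable and linearly independent.

Linear independence allows us to choose bounded functions $\chi_j(H)$ with $\mathbb E[\chi_j\psi_i]=\delta_{ij}$. We may then use the versions

$$b_j(u)=\mathbb E\big[\chi_j(H)\big(Q_H(u)-\bar Q(u)\big)\big].$$

Since quantile functions are nondecreasing,

$$|b_j(u)-b_j(u')|\le2\|\chi_j\|_\infty\,|\bar Q(u)-\bar Q(u')|.$$

Thus $b_j=g_j\circ\bar Q$ for a Lipschitz function $g_j$ on the range of $\bar Q$. By left continuity, almost surely (A.1) holds at every $u\in(0,1)$.

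Extend each $g_j$ continuously to the closure of the range, affinely across bounded gaps, and constantly on unbounded gaps. The map $y\mapsto y+\sum_i\psi_i(H)g_i(y)$ is then nondecreasing on $\mathbb R$ and sends $Y^*$ to $X$.

We conclude as in [3, Theorem 22]. Functions $\varphi_i$ with $\varphi_i'=2g_i$ have at most quadratic growth and give admissible channels. The integrand of (1.1) is convex in $y$, and its derivative vanishes at $Y^*$. The inner infimum therefore equals $V$. ∎

## A.2 Proof of Lemma 10

Put $\gamma=\beta/2$. Choose an integer $q$ with $(1-\gamma)^q\le\beta^3/2$, and set $c_0(\beta)=4^{-q}/2$.

Start with a kissing configuration of size $\tau_r$. Among closed balls of radius $\rho\in[1/4,1]$, choose one maximizing $n/\rho^q$, where $n$ is the number of configuration points it contains. A maximizer exists because the configuration has finitely many subsets.

Comparison with the unit ball gives $n\ge4^{-q}\tau_r\ge2$, so $\rho\ge1/2$. Balls of radius $(1-\gamma)\rho$ are therefore among the competitors. Each of them contains at most $(1-\gamma)^qn\le\beta^3n/2$ points.

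Keep the $n$ points in the chosen ball, and translate and dilate that ball to the unit ball. Pairwise distances remain at least $1$. Delete the points of norm at most $1-\gamma$, which leaves $N\ge n/2\ge c_0(\beta)\tau_r$ points. Project these radially onto the unit sphere.

Each point moves by less than $\gamma$, which proves (a). Projected points lying in a ball of radius $1-\beta$ come from the concentric ball of radius $1-\gamma$. There are at most $\beta^3n/2\le\beta^3N$ of them, which proves (b). ∎

## A.3 Proof of Lemma 13

Two nonzero points of the closed unit ball at distance at least $1$ form an angle of at least $60^\circ$. A closed unit ball therefore contains at most $\tau_r+1$ points with pairwise distances at least $1$.

Center the given ball at the origin. Let $t=\sqrt{\Lambda^2-1}\le1$, and let $e$ be a uniform unit vector. Write a point of the ball as $s\hat u$, with $0\le s\le\Lambda$ and $|\hat u|=1$. If $\langle\hat u,e\rangle\ge t/\Lambda$, then

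$$|s\hat u-te|^2\le s^2-2st^2/\Lambda+t^2\le1.$$

The last inequality holds because the quadratic is convex in $s$ and takes the values $t^2$ and $1$ at the endpoints.

The cap $\{e:\langle\hat u,e\rangle\ge t/\Lambda\}$ projects onto an $(r-1)$-dimensional ball of radius $1/\Lambda$. Write $v_r$ for the volume of the unit ball of $\mathbb R^r$, so that $v_r\le2v_{r-1}$. The cap has probability at least

$$\frac{v_{r-1}\Lambda^{1-r}}{rv_r}\ge\frac{\Lambda^{1-r}}{2r}.$$

Thus each of our points lies in the closed unit ball about $te$ with at least this probability. That ball always contains at most $\tau_r+1$ of them, and taking expectations gives the bound. ∎
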